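# When Rényi Minimization Removes a Recoverable Attribute Exactly: A Threshold at Target Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi minimization trains a representation $Z$ by adding to the prediction loss a multiple $\lambda$ of the Hirschfeld–Gebelein–Rényi (HGR) correlation between $Z$ and a sensitive attribute $S$. We ask when a finite $\lambda$ makes $Z$ exactly independent of $S$. We assume that $S$ is a function of the input and that the loss is bounded with target dimension $d$. This covers squared loss on a ball of $\mathbb R^d$ and every bounded loss on $d+1$ labels.

We prove that the largest reduction in population risk gained by tolerating $HGR\le\varepsilon$, instead of independence, is of order $\varepsilon$ for $d\le2$, $\varepsilon\log(1/\varepsilon)$ for $d=3$, and $\varepsilon^{4/(d+1)}$ for $d\ge4$. For $d\le2$, a single distribution-free weight therefore makes every minimizer exactly unbiased and optimally accurate among unbiased representations. For each $d\ge3$, one explicit distribution defeats every finite weight.

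We also find the smallest repair. A homogeneous monotone function of the canonical correlations $\rho_k$ is always an exact penalty if and only if it dominates a multiple of $\sum_k k^{-(d+3)/(2d)}\rho_k$. Finally, we show that exactness can fail already for $d=1$ when $S$ is not a function of the input.

## 1 Introduction

A representation that is independent of a sensitive attribute guarantees demographic parity for every model built on it. For a continuous attribute, independence amounts to infinitely many constraints, and in practice they are replaced by one penalty. Grari, El Hajouji, Lamprier and Detyniecki [1] train an encoder $Z=h(X)$ and a predictor $\phi$ against a neural estimate of

$$J_\lambda(Z,\phi)=E\,\ell(\phi(Z),Y)+\lambda\,HGR(Z,S).\tag{1}$$

They prove that their estimator is consistent for a fixed pair of variables. They also observe that the HGR coefficient, unlike a predictive adversary, vanishes only under independence.

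These facts do not say whether minimizing (1) gives an unbiased representation. The encoder will keep some dependence whenever the accuracy it gains exceeds the penalty it pays. The HGR coefficient charges only for the strongest pair of nonlinear features, so the encoder might profit by spreading dependence over many weak pairs. We determine the order of this profit in the worst case. The bound involves neither the dimension of the representation nor that of the attribute, only that of the target.

For bounded losses and an attribute that can be recovered from the input, our contributions are the following.

- We find the sharp worst-case order of the risk saved by a tolerance $HGR\le\varepsilon$. A finite weight in (1) enforces exact independence for all distributions if and only if the target dimension is at most two. For a binary label and a loss in $[0,1]$, every $\lambda>1/2$ works, and $1/2$ cannot be lowered.
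- In every target dimension, we characterize the homogeneous monotone functions of the canonical correlations that are always exact penalties. The smallest, up to constants, is an adversary with several weighted outputs.
- For squared loss and inputs that are atomless given $S$, the same threshold governs the limits of global empirical minimizers over suitable growing network classes, with $\lambda$ held fixed.

We also give a positive and a negative result for attributes that cannot be recovered.

## 2 Related Work

The HGR coefficient was introduced as a fairness penalty on predictions in [2, 3, 4] and moved to the representation in [1]. Lee et al. [5] use several pairs of maximal correlation functions. In the privacy literature, [6, 7] study utility under maximal correlation and related spectral constraints. To our knowledge, the exactness of the HGR penalty for a general attribute, and its dependence on the target dimension, have not been determined.

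When the attribute is available, the best exactly fair regressor is given by a Wasserstein barycenter [8, 9]. Relaxations of that problem are studied in [10, 11, 12]. Exact penalties are classical in optimization [13]. The closest fairness result we know is [14], which gives finite, data-dependent weights that enforce empirical parity between two groups. With finitely many groups, the HGR penalty is exact in every dimension (Theorem 4a). The threshold found here requires an attribute with infinitely many values.

Our proofs borrow from convex approximation. Lemma 2 is a version of the polytope approximation of Dudley [15] and Bronshtein and Ivanov [16], and both of our lemmas use Minty's parametrization [17]. Gopalan et al. [18] showed that univariate convex Lipschitz functions have $\delta$-approximate rank $\tilde\Theta(\delta^{-2/3})$. The exponent $(d+3)/(2d)$ is known for ReLU ridge functions [19, 20]. Lemma 1 shows that it holds for arbitrary convex Lipschitz functions under arbitrary marginals. We need this generality because the encoder chooses one of the marginals.

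## 3 Problem Statement

All variables take values in standard Borel spaces. A *representation* $Z$ is drawn from a Markov kernel applied to the input $X$, and a prediction is $\widehat Y=\phi(Z)$. The representation is *unbiased* if it is independent of $S$.

The attribute is *recoverable* if it is a measurable function of $X$. This holds whenever $S$ is among the inputs of the encoder. It is also the natural idealization of the color attribute in the MNIST experiment of [1].

We write $B$ for the closed unit ball of $\mathbb R^d$. Positive constants $c,C,C_d$ depend only on $d$.

### 3.1 Measures of dependence

Let $T:L^2(P_S)\to L^2(P_Z)$ be the operator $Tg=E[g(S)\mid Z]-Eg(S)$.

**Definition 3.1.** The *canonical correlations* of $(Z,S)$ are
$$\rho_k(Z,S)=\inf\{\|T-T'\|:\operatorname{rank}T'<k\},\qquad k\ge1.$$

They are the singular values of $T$ when $T$ is compact, and $\rho_1=HGR(Z,S)$. Processing $Z$, with or without independent randomness, composes $T$ with a contraction. It therefore increases no $\rho_k$.

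### 3.2 Losses

**Definition 3.2.** A loss has *target dimension* $d$ and *scale* $\kappa$ if
$$\ell(a,y)=\alpha(a)+\beta(y)-\kappa\langle u(a),v(y)\rangle,$$
where $\alpha,\beta$ are bounded and measurable and $u,v$ are measurable maps into $B$.

Squared loss on $B$ has this form with $\kappa=2$. So does every $[0,1]$-valued loss on the labels $\{0,\dots,d\}$, with $\kappa=\sqrt d$, because
$$\ell(a,y)=\ell(a,0)-\sum_{j=1}^d\big(\ell(a,0)-\ell(a,j)\big)1_{y=j}.$$
After rescaling, this includes the Brier score and cross-entropy with clipped probabilities. Taking $v(y)=2y-1$ gives $d=1$ and $\kappa=1/2$, both for a $[0,1]$-valued loss on two labels and for squared loss on $[0,1]$.

### 3.3 Exact penalties

Let
$$R(\varepsilon)=\inf\{E\ell(\phi(Z),Y):HGR(Z,S)\le\varepsilon\}.$$
Thus $R(0)$ is the best risk under demographic parity.

**Definition 3.3.** A penalty $\mathcal P(Z,S)\ge0$ that vanishes under independence is *exact at weight* $\lambda_0$ if
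$$E\ell(\phi(Z),Y)+\lambda_0\mathcal P(Z,S)\ge R(0)\quad\text{for all }(Z,\phi).$$

Suppose HGR is exact at $\lambda_0$, and let $\lambda>\lambda_0$. Then $\inf J_\lambda=R(0)$, and every pair within $\eta$ of this infimum satisfies
$$HGR(Z,S)\le\frac{\eta}{\lambda-\lambda_0},\qquad E\ell(\phi(Z),Y)\le R(0)+\eta.$$
In particular, the minimizers of (1) are precisely the most accurate unbiased pairs. If instead HGR is not exact at $\lambda$, then $\inf J_\lambda<R(0)$ and no unbiased representation minimizes (1).

## 4 Theoretical Properties

Proofs are given in the Appendix. Throughout,
$$w_k=k^{-\frac{d+3}{2d}},\qquad
\omega_d(\varepsilon)=\begin{cases}\varepsilon,&d\le2,\\ \varepsilon\log(e/\varepsilon),&d=3,\\ \varepsilon^{4/(d+1)},&d\ge4.\end{cases}$$

### 4.1 Exactness of the HGR penalty

Transport duality bounds the cost of debiasing a prediction in terms of a family of convex functions indexed by the attribute. The first lemma limits the number of significant modes of such a family.

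**Lemma 1 (spectral decay).** Let $s\mapsto F_s$ be a measurable map into a finite set of convex 1-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. Let $\mu$ be any probability measure on $2\sqrt d\,B$. The singular values of the kernel $F_s(z)$ in $L^2(P_S\otimes\mu)$ satisfy $\sigma_k\le Cw_k$.

The second lemma lets us discard the high modes.

**Lemma 2 (rounding).** Let $G$ be convex and 1-Lipschitz on $\mathbb R^d$, and let $0<\delta\le1$. There is a set $\mathcal V\subset2\sqrt d\,B$ of at most $C\delta^{-d}$ points such that every $z\in B$ is the mean of a $\mathcal V$-valued variable $V'$ with $EG(V')\le G(z)+d\delta^2/4$.

Together they give our main inequality.

**Theorem 1.** Let $S$ be recoverable, and let the loss have target dimension $d$ and scale $\kappa$. For every $(Z,\phi)$ and every integer $M\ge1$,
$$R(0)-E\ell(\phi(Z),Y)\le C_d\,\kappa\Big(M^{-2/d}+\sum_{k=1}^Mw_k\,\rho_k(Z,S)\Big).\tag{2}$$
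For $d=1$, the left side is at most $\kappa\,HGR(Z,S)$.

The weights $w_k$ are summable exactly when $d\le2$. The following distribution shows that this threshold is real.

**Hyperplane scenario.** Let $U$ be uniform on $B$, $\theta$ uniform on the unit sphere, and $b$ uniform on $[-1,1]$, all independent. Use squared loss, with
$$S=(\theta,b),\qquad X=(U,S),\qquad Y=\theta\operatorname{sign}(\langle\theta,U\rangle-b).$$
The attribute thus selects the threshold rule that is applied to an individual's features $U$.

**Theorem 2.**

(a) Under the assumptions of Theorem 1, $R(0)-R(\varepsilon)\le\Lambda_d\,\kappa\,\omega_d(\varepsilon)$ for $0<\varepsilon\le1$, where $\Lambda_d$ depends only on $d$ and $\Lambda_1=1$. In particular, for $d\le2$ the HGR penalty is exact at weight $\Lambda_d\kappa$.

(b) In the hyperplane scenario, $R(0)-R(\varepsilon)\ge c\,\omega_d(\varepsilon)$ for $0<\varepsilon\le1$, and deterministic encoders achieve this gain. In particular, for $d\ge3$ the HGR penalty is exact at no finite weight.

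(c) In the hyperplane scenario, let $\lambda$ be large. Along every minimizing sequence of $J_\lambda$, the value $HGR(Z,S)$ is eventually $e^{-\Theta(\lambda)}$ if $d=3$, and $\Theta(\lambda^{-(d+1)/(d-3)})$ if $d\ge4$.

The constant $\Lambda_1$ is optimal. Let $X=S=Y$ be a fair bit and use the zero-one loss, so that $\kappa=R(0)=1/2$. The representation $Z=S$ has objective $\lambda$, so exactness requires $\lambda\ge1/2$.

Part (b) also holds with a real-valued attribute, since a Borel isomorphism applied to $S$ changes nothing. It also holds for $d+1$ labels under the Brier score. To see this, map $B$ into the probability simplex by a similarity, and use the image of $Y$ as the conditional law of the label. All risks then change by one increasing affine map.

### 4.2 Comparison with other penalties

A *spectral penalty* is $N(\rho_1(Z,S),\rho_2(Z,S),\dots)$, where $N$ maps nonnegative nonincreasing sequences to $[0,\infty]$. We require that $N$ be coordinatewise nondecreasing, that $N(0)=0$, and that $N(t\rho)=tN(\rho)$ for $t>0$.

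**Theorem 3.** For a spectral penalty $N$ and $d\ge1$, the following are equivalent.

1. There is a finite $\Lambda$ such that $N$ is exact at weight $\Lambda\kappa$ for every distribution with recoverable $S$ and every loss of target dimension $d$ and scale $\kappa$.
2. $N$ is exact at some finite weight in the hyperplane scenario.
3. There is $c_0>0$ such that $N(\rho)\ge c_0\sum_kw_k\rho_k$ for all $\rho$.

Moreover, for every $d\ge1$, neither mutual information, nor $\chi^2$-information, nor $HGR^2$ is exact at a finite weight in the hyperplane scenario.

By Hölder's inequality and its converse, the norm $\|\rho\|_r$ with $1\le r\le\infty$ satisfies these conditions if and only if
$$\frac1r>\frac{d-3}{2d}.$$
The sum of a fixed number of leading correlations is comparable to $\rho_1$, so it satisfies them only for $d\le2$.

For $d\le2$, Theorems 2 and 3 separate Rényi minimization from the mutual information penalties with which it is compared in [1]. With a recoverable attribute and a large enough finite weight, the former always has only unbiased minimizers. The latter may have no unbiased minimizer at any weight.

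### 4.3 Attributes that are not recoverable

**Theorem 4.**

(a) If $(X,S)$ has finitely many nonzero canonical correlations, then the HGR penalty is exact at a finite weight for every bounded loss.

(b) Let $X=(X_0,U)$, with $U$ uniform on $[0,1]$ and independent of $(X_0,S)$. Suppose that $(X_0,S)$ has a bounded density with respect to the product of its marginals, and infinitely many nonzero canonical correlations. Then there is a bounded real target for which, under squared loss, the HGR penalty is exact at no finite weight.

## 5 Method

### 5.1 A weighted adversary

Theorem 3 suggests a small change to the architecture of [1]. Give each of the two adversarial networks up to $M$ outputs, whiten these outputs instead of standardizing them, and weight the correlations:
$$N_M(Z,S)=\sup_{f,g}\sum_{k\le M}w_k\,E[f_k(Z)g_k(S)]=\sum_{k\le M}w_k\,\rho_k(Z,S).$$
The supremum is over centered orthonormal families, and $M=1$ is the original adversary.

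Under the assumptions of Theorem 1, take $\lambda=2C_d\kappa$. Since $N_M\ge HGR$, inequality (2) shows that every minimizer of $E\ell+\lambda N_M$ has risk at most $R(0)$ and satisfies $HGR(Z,S)\le M^{-2/d}$.

### 5.2 Training from samples with a fixed weight

Let $X\in\mathbb R^p$, $S\in\mathbb R^q$ and $Y\in B$, and use squared loss. Given $n$ i.i.d. observations, choose an encoder and predictor $(h_n,\phi_n)\in\mathcal H_n$ that minimize the empirical risk plus $\lambda\widehat H_n(h)$, where
$$\widehat H_n(h)=\max_{f\in\mathcal F_n,\ g\in\mathcal G_n}\frac{|\operatorname{Cov}_n(f(h(X)),g(S))|}{\sqrt{(\operatorname{Var}_nf(h(X))+n^{-1/8})(\operatorname{Var}_ng(S)+n^{-1/8})}}.$$
This is the regularized standardization used in [1]. We make three assumptions on the classes.

- **(A1)** The classes are finite, increase with $n$, and have log-cardinality $O(n^{1/4})$. Predictors take values in $B$, and adversarial functions take values in $[-1,1]$.
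- **(A2)** Let $a(X)$ take finitely many values $a_j\in B$, each with positive probability, and let $\eta>0$. Some $(h,\phi)\in\bigcup_n\mathcal H_n$ has an encoder with the same number of values $z_j$, such that $|\phi(z_j)-a_j|\le\eta$ and the indices of $h(X)$ and $a(X)$ agree with probability at least $1-\eta$.
- **(A3)** There are sets $\mathcal F$ and $\mathcal G$ that are dense, for locally uniform convergence, among the continuous $[-1,1]$-valued functions on $B$ and on $\mathbb R^q$. Each $g\in\mathcal G$ eventually belongs to $\mathcal G_n$. For each $f\in\mathcal F$ and all large $n$, $f\circ\phi\in\mathcal F_n$ for every predictor $\phi$ in $\mathcal H_n$.

ReLU networks of slowly growing size and precision, with clipped outputs, meet these assumptions under two provisos. The encoder must be allowed to end in an arg-max layer, and the adversary must be deep enough to run the predictor.

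Write $\widehat Y_n=\phi_n(h_n(X))$ for the prediction on a fresh observation. Its laws and risks are conditional on the sample.

**Theorem 5.** Assume (A1)–(A3). Let $S$ be recoverable, and let the law of $X$ given $S$ be almost surely atomless. The following hold with probability one.

(a) Let $d\le2$ and fix $\lambda>2\Lambda_d$. The risk of $\widehat Y_n$ tends to $R(0)$, and every weak limit point of the law of $(\widehat Y_n,S)$ is a product measure. If in addition $E[Y\mid X]$ has a Lebesgue density given $S$, then $\widehat Y_n$ converges in $L^2$ to the unique optimal fair predictor.

(b) Let $d\ge3$ and fix any $\lambda>0$. In the hyperplane scenario, no weak limit point of the law of $(\widehat Y_n,S)$ is a product measure.

Part (a) concerns the predictions. It does not assert that the unrestricted coefficient $HGR(h_n(X),S)$ tends to zero.

## 6 Conclusion

For a recoverable attribute and a bounded loss, Rényi minimization is an exact reformulation of learning under demographic parity when the target has dimension one or two. From dimension three on, an encoder can profit from many weak dependencies at once. Theorem 2 gives the sharp order of this profit, and Theorem 3 gives the smallest spectral penalty that removes it. The results concern global minimizers. The behavior of alternating gradient steps, and unbounded losses such as unclipped cross-entropy, are not covered.

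## 7 Broader Impact

A small HGR coefficient is often read as evidence that a model is close to an unbiased one. For a bounded scalar target and a recoverable attribute, our results support this reading in terms of risk. For many-class probability outputs, the risk gap to the best unbiased model may shrink very slowly with the coefficient, so an audit should examine more than the leading correlation. None of this determines whether demographic parity is the right requirement for a given application.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $\nabla F_s$ be the subgradient of least norm, and put $\bar F=EF_S$. Then $\nabla\bar F:=E\nabla F_S$ is a subgradient of $\bar F$.

Fix $\delta\in(0,1]$. Group the points $z\in2\sqrt d\,B$ according to the cell of the grid of mesh $\delta$ that contains $z+\nabla\bar F(z)$. There are at most $C\delta^{-d}$ groups. For $z,z'$ in the same group, expanding the squared distance between their images gives
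$$|z-z'|^2+2\langle\nabla\bar F(z)-\nabla\bar F(z'),z-z'\rangle\le d\delta^2.\tag{3}$$
Both terms on the left are nonnegative.

Choose one representative in each group. With $z'$ the representative of $z$, set
$$D_s(z)=F_s(z)-F_s(z')-\langle\nabla F_s(z'),z-z'\rangle.$$
Convexity, the Lipschitz bound and (3) give $0\le D_s(z)\le2\sqrt d\,\delta$. They also give
$$ED_S(z)\le\langle\nabla\bar F(z)-\nabla\bar F(z'),z-z'\rangle\le d\delta^2/2.$$
Hence $ED_S(z)^2\le d^{3/2}\delta^3$ for every $z$.

The kernel $F-D$ is affine in $z$ on each group, so its rank is at most $r=\lceil C\delta^{-d}\rceil$. The truncated singular value decomposition is the best approximation of a given rank, so
$$r\sigma_{2r}^2\le\sum_{k>r}\sigma_k^2\le d^{3/2}\delta^3.$$
Varying $\delta$ gives $\sigma_k\le Ck^{-1/2-3/(2d)}$ for all $k$ beyond a constant depending on $d$. For smaller $k$, use $\sigma_k\le\sup|F|\le2\sqrt d$. ∎

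### A.2 Proof of Lemma 2

Put $L=2\sqrt d+1$. For each slope $y$ with $|y|\le L$, let $z_y$ minimize $G-\langle y,\cdot\rangle$ over $B$. Group these slopes according to the cell of the grid of mesh $\delta$ that contains $y+z_y$, and choose one representative $y'$ in each group. Let $\mathcal V$ consist of the points $z_{y'}$ and the points $\pm2\sqrt d\,e_i$. It has at most $C\delta^{-d}$ elements.

Fix $z\in B$. We claim that for every $y\in\mathbb R^d$,
$$\min_{x\in\mathcal V}\big[G(x)+\langle y,z-x\rangle\big]\le G(z)+d\delta^2/4.\tag{4}$$

If $|y|>L$, choose $x=\pm2\sqrt d\,e_i$ with $\langle y,x\rangle\ge2|y|$. The bracket is then at most $G(z)+L-|y|\le G(z)$.

If $|y|\le L$, take $x=z_{y'}$, where $y'$ represents $y$. The optimality of $z_{y'}$ and then that of $z_y$ give
$$G(x)-\langle y,x\rangle\le G(z_y)-\langle y,z_y\rangle+\langle y-y',z_y-z_{y'}\rangle\le G(z)-\langle y,z\rangle+d\delta^2/4.$$
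The last step also uses $\langle a,a'\rangle\le|a+a'|^2/4$. This proves (4).

By linear programming duality, the supremum over $y$ of the left side of (4) equals the minimum of $EG(V')$ over laws on $\mathcal V$ with mean $z$. In particular, such laws exist. ∎

### A.3 Proof of Theorem 1

**Step 1: an inequality for convex functions.** Let $F_s$ be as in Lemma 1. Let $V\in B$ take finitely many values and have any joint law with $S$. We show that
$$\Delta:=EF_S(V)-E\bar F(V)\le C\Big(M^{-2/d}+\sum_{k\le M}w_k\rho_k(V,S)\Big).\tag{5}$$
The normalization $F_s(0)=0$ does not affect $\Delta$. Since $\Delta\le2$, we may assume that $M$ exceeds a constant depending on $d$.

Apply Lemma 2 to $G=\bar F$ with $\delta=CM^{-1/d}$, so that $|\mathcal V|\le M$. Round $V$ to $V'$ using independent randomness. Jensen's inequality gives $EF_S(V)\le EF_S(V')$, and Lemma 2 gives $E\bar F(V')\le E\bar F(V)+CM^{-2/d}$.

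Let $F_s(z)=\sum_{k\le M}\sigma_kg_k(s)f_k(z)$ be the singular value decomposition in $L^2(P_S\otimes P_{V'})$. Since $V'$ is discrete, this identity also holds almost surely under the joint law of $(S,V')$. Therefore
$$EF_S(V')-E\bar F(V')=\sum_k\sigma_k\operatorname{Cov}(g_k(S),f_k(V')).$$
The sum of the first $r$ covariances is the trace of an $r\times r$ compression of the operator $T$ of $(V',S)$. It is thus at most $\sum_{k\le r}\rho_k(V',S)\le\sum_{k\le r}\rho_k(V,S)$. Summation by parts and Lemma 1 give (5).

For $d=1$, write $F_s(V)=F_s(-1)+\int_{-1}^1F_s'(x)1_{V>x}\,dx$, as in Hoeffding's covariance identity. Then
$$\Delta=\int_{-1}^1\operatorname{Cov}\big(F_S'(x),1_{V>x}\big)\,dx\le\rho_1(V,S),\tag{6}$$
because the two standard deviations are at most $1$ and $1/2$.

**Step 2: discretization.** Put $m(X)=E[v(Y)\mid X]\in B$. The risk of any prediction $A$ is
$$E\alpha(A)+E\beta(Y)-\kappa E\langle u(A),m(X)\rangle.$$
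Fix $\eta>0$. Replace $\phi(Z)$ by a function $A$ of it that takes finitely many values $a_i$, moving $\alpha$ and $u$ by at most $\eta$. Choose also a finite-valued function $I$ of $X$ and points $m_j\in B$ with $|m_I-m(X)|\le\eta$. These replacements change risks by at most $(1+2\kappa)\eta$.

**Step 3: debiasing by transport.** Let $\mu_i=P(A=a_i)$ and $\nu_j(s)=P(I=j\mid S=s)$. For each $s$, maximize $\sum_{ij}\pi_{ij}\langle u(a_i),m_j\rangle$ over couplings $\pi$ of $\mu$ and $\nu(s)$.

Order the finitely many bases of this linear program, and take the first that is both primal and dual feasible. This gives a measurable optimal coupling $\pi(s)$. It also gives optimal dual variables $\gamma_j(s)$ for the second marginal, which take finitely many values as $s$ varies. Put
$$F_s(z)=\max_j\big(\langle z,m_j\rangle-\gamma_j(s)\big).$$
This function is convex and 1-Lipschitz. By duality, the optimal value is $\sum_i\mu_iF_s(u(a_i))+\sum_j\nu_j(s)\gamma_j(s)$.

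Draw $A'=a_i$ with probability $\pi_{iI}(S)/\nu_I(S)$. This is a kernel applied to $X$, because $S$ is recoverable. Given $S$, the variable $A'$ has law $\mu$. So it is unbiased, and $E\alpha(A')=E\alpha(A)$. Furthermore,
$$E\langle u(A'),m_I\rangle=E\bar F(u(A))+E\gamma_I(S),\qquad E\langle u(A),m_I\rangle\le EF_S(u(A))+E\gamma_I(S).$$
It follows that $R(0)-E\ell(\phi(Z),Y)\le\kappa\Delta+O(\eta)$, where $\Delta$ is taken with $V=u(A)$. Apply (5) or (6), use $\rho_k(V,S)\le\rho_k(Z,S)$, and let $\eta\to0$. ∎

### A.4 Proof of Theorem 2

**(a)** Bound each $\rho_k$ in (2) by $\varepsilon$. For $d\le2$, let $M\to\infty$. For $d\ge3$, take $M=\lceil\varepsilon^{-2d/(d+1)}\rceil$. The sum $\sum_{k\le M}w_k$ is at most $1+\log M$ for $d=3$, and at most $CM^{(d-3)/(2d)}$ for $d\ge4$. The value $\Lambda_1=1$ is the last assertion of Theorem 1.

**(b)** *The fair optimum.* Put
$$\xi=\operatorname{sign}(\langle\theta,U\rangle-b),\qquad H_s(a)=|\langle\theta,a\rangle-b|,\qquad Q(a)=\frac12+\frac{|a|^2}{2d}.$$
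We have $E|x-b|\le(1+x^2)/2$, with equality for $|x|\le1$. Hence $EH_S(a)\le Q(a)$ on $\mathbb R^d$, with equality on $B$.

Write a prediction as $A/d$. Expanding the square shows that its risk is
$$r_0+\tfrac2dE\big[Q(A)-\xi(\langle\theta,A\rangle-b)\big],$$
where $r_0$ does not depend on $A$. If $A$ is independent of $S$, the expectation is at least $E[Q(A)-H_S(A)]\ge0$. It is zero for $A=U$. Thus $R(0)=r_0$, and for every $A$,
$$R(0)-E|Y-A/d|^2=\tfrac2dE\big[\xi(\langle\theta,A\rangle-b)-Q(A)\big].\tag{7}$$

*A perturbation near the hyperplane.* Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. Let $\psi$ be the derivative of order $2d+2$ of $x^{2d}\chi(x)$. Then $\psi$ is even and its moments of order at most $2d+1$ vanish. Integration by parts gives $\int|x|\psi(x)\,dx=2(2d)!>0$.

Let $p_U$ be the density of $\langle\theta,U\rangle$ given $\theta$. It is smooth and positive on $(-1,1)$. For $J\ge2$, set
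$$\Psi(x)=t\sum_{j=2}^J2^{j(d+1)/2}\psi(2^jx),\qquad t=c\,2^{-J(d+1)/2}.$$
The function $\Psi$ is supported in $[-1/4,1/4]$. Choose $c$ so small that $\|\Psi\|_\infty\le\frac12\min_{[-3/4,3/4]}p_U$ for all $J$.

If $|b|>1/2$, put $A=U$. Otherwise, let $\Gamma$ be the increasing map that sends the density $p_U$ to $p_U+\Psi(\cdot-b)$. With $x=\langle\theta,U\rangle$, put
$$A=\Gamma(x)\theta+\sqrt{\frac{1-\Gamma(x)^2}{1-x^2}}\,(U-x\theta).$$
This encoder is deterministic, and it preserves uniformity on the slices of $B$ orthogonal to $\theta$. Let $\mu$ be the uniform law on $B$. Given $S=s$, the density of $A$ with respect to $\mu$ is $1+K(s,a)$, where
$$K(s,a)=1_{|b|\le1/2}\,\frac{\Psi(\langle\theta,a\rangle-b)}{p_U(\langle\theta,a\rangle)},\qquad|K|\le\tfrac12.$$

*The gain.* Since $\Psi$ is even with integral zero, $\Gamma(b)=b$. Therefore $\xi(\langle\theta,A\rangle-b)=H_S(A)$, and (7) equals $\frac2d\iint K(H-Q)\,d\mu\,dP_S$.

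The conditional mean of $Q(U)$ given $\langle\theta,U\rangle=x$ is a quadratic polynomial in $x$. Hence the term with $Q$ vanishes, and the gain is
$$\frac1d\int|x|\Psi(x)\,dx=\frac{2(2d)!}{d}\,t\sum_{j=2}^J2^{j(d-3)/2}.\tag{8}$$

*The correlation.* Let $f\in L^2(\mu)$, extended by zero outside $B$. Let $r_\theta$ be the density of the image of $f\mu$ under $a\mapsto\langle\theta,a\rangle$. Its Fourier transform is $\hat r_\theta(\zeta)=\hat f(\zeta\theta)/|B|$.

Use polar coordinates and Plancherel's theorem for $|\zeta|\ge1$, and the bound $|\hat f|\le\|f\|_1$ for $|\zeta|<1$. This gives
$$E_\theta\|r_\theta\|^2_{W}\le C\|f\|^2_{L^2(\mu)},$$
where $W$ is the $L^2$-Sobolev space of order $(d-1)/2$ on $\mathbb R$.

Let $\chi_1\in C_c^\infty(-1,1)$ equal $1/p_U$ on $[-3/4,3/4]$. Multiplication by $\chi_1$ is bounded on $W$, and
$$\int K(s,a)f(a)\,d\mu(a)=1_{|b|\le1/2}\,\big(\Psi*(\chi_1r_\theta)\big)(b).$$
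The vanishing moments and smoothness of $\psi$ give $|\hat\psi(\zeta)|\,|\zeta|^{-(d-1)/2}\le C\min(|\zeta|,|\zeta|^{-1})$. Consequently
$$\frac{|\hat\Psi(\zeta)|}{|\zeta|^{(d-1)/2}}\le t\sum_j\frac{|\hat\psi(2^{-j}\zeta)|}{|2^{-j}\zeta|^{(d-1)/2}}\le Ct.$$
So convolution with $\Psi$ maps $W$ to $L^2$ with norm at most $Ct$, and $K$ has operator norm at most $Ct$.

For centered $g$, we have $Ef(A)g(S)=\iint Kfg\,d\mu\,dP_S$. Since also $P_A\ge\mu/2$, we conclude that $HGR(A,S)\le Ct$.

For small $\varepsilon$, take the least $J$ with $Ct\le\varepsilon$. Then $t\asymp\varepsilon$ and $2^J\asymp\varepsilon^{-2/(d+1)}$, so (8) is at least $c\,\omega_d(\varepsilon)$. Larger $\varepsilon$ follow by monotonicity. For $d\ge3$, the ratio $\omega_d(\varepsilon)/\varepsilon$ is unbounded as $\varepsilon\to0$, which excludes exactness.

**(c)** By (b), the gap $G_\lambda=R(0)-\inf J_\lambda$ is at least $\sup_\varepsilon(c\,\omega_d(\varepsilon)-\lambda\varepsilon)$. For large $\lambda$, this is at least $e^{-C\lambda}$ if $d=3$, and at least $c\lambda^{-4/(d-3)}$ if $d\ge4$.

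By (a), the value $\varepsilon=HGR(Z,S)$ along a minimizing sequence eventually satisfies $C\omega_d(\varepsilon)\ge\lambda\varepsilon+G_\lambda/2$. The first term on the right gives the upper bound on $\varepsilon$, and the second gives the lower bound. ∎

### A.5 Proof of Theorem 3

Condition 3 implies condition 1 by letting $M\to\infty$ in (2). Condition 1 clearly implies condition 2. We show that 2 implies 3, keeping the notation of A.4.

The kernel
$$H^\circ(s,a)=H_s(a)-Q(a)-\int(H_s-Q)\,d\mu$$
is bounded and centered in each variable. Let $\sum_k\tau_kg_k(s)f_k(a)$ be its singular value decomposition. The singular functions with $\tau_k>0$ are bounded and centered.

**Step 1: $\tau_k\ge cw_k$.** Let $f$ be smooth, supported inside $B$, and orthogonal to polynomials of degree at most two. Then $\int H^\circ(s,\cdot)f\,d\mu$ equals
$$q_\theta(b)=\int|\langle\theta,a\rangle-b|\,f(a)\,d\mu(a).$$
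This function vanishes for $|b|\ge1$ and satisfies $q_\theta''=2r_\theta$. Plancherel's theorem and polar coordinates give
$$E\,q_\theta(b)^2=c\int_{\mathbb R^d}|\hat f(\zeta)|^2|\zeta|^{-(d+3)}\,d\zeta.\tag{9}$$

Fix one nonzero function of this kind. Place $k$ copies of it with disjoint supports in $B$, each dilated to scale $\delta=ck^{-1/d}$. Every $f$ in their span satisfies $\|\nabla f\|_2\le C\delta^{-1}\|f\|_2$.

Apply Jensen's inequality to the function $x\mapsto x^{-(d+3)/2}$ and the variable $|\zeta|^2$, under the probability measure proportional to $|\hat f|^2$. It shows that (9) is at least $c\,\delta^{d+3}\|f\|_2^2$. The max-min principle gives $\tau_k\ge cw_k$.

**Step 2: a representation with prescribed correlations.** Let $\rho$ be a finitely supported, nonnegative, nonincreasing sequence. For small $t>0$, the measure
$$\Big(1+t\sum_k\rho_kg_k(s)f_k(a)\Big)\,dP_S(s)\,d\mu(a)$$
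is a probability law with marginals $P_S$ and $\mu$. Its canonical correlations are $t\rho_k$.

We realize it as the law of $(S,A)$ for a representation $A$. Given $S$, obtain $\langle\theta,A\rangle$ from $\langle\theta,U\rangle$ by increasing rearrangement, and draw the other coordinates of $A$ from their conditional law.

The conditional distribution functions of the two projections differ uniformly by $O(t)$. Since the quantile function of $p_U$ is uniformly continuous, $|\langle\theta,A-U\rangle|=o(1)$ uniformly as $t\to0$. The event $\operatorname{sign}(\langle\theta,A\rangle-b)\ne\xi$ has probability $O(t)$, and on it $H_S(A)\le|\langle\theta,A-U\rangle|$. Thus (7) gives
$$R(0)-E|Y-A/d|^2=\tfrac2dE[H_S(A)-Q(A)]+o(t)=\tfrac{2t}d\sum_k\tau_k\rho_k+o(t).\tag{10}$$

**Step 3: conclusion.** If $N$ is exact at a weight $\lambda>0$, then (10) is at most $\lambda tN(\rho)$. Letting $t\to0$ and using Step 1 gives $\lambda N(\rho)\ge c\sum_kw_k\rho_k$. Truncation and monotonicity extend this to all sequences.

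Finally, take $\rho=(1,0,\dots)$. The gain (10) is of order $t$. The $\chi^2$-information and $HGR^2$ both equal $t^2$, and the mutual information is at most $t^2$. So none of them is exact. ∎

### A.6 Proof of Theorem 4

**(a)** The range of $g\mapsto E[g(S)\mid X]-Eg(S)$ is finite-dimensional. Bounded $g$ are dense in $L^2$, so this range consists of bounded functions. Let $f=(f_1,\dots,f_r)$ be an orthonormal basis of it, with $|f|\le L$ and $f_i=E[g_i(S)\mid X]$ for centered $g_i$.

For a prediction $A$, put $e(A)=E[f(X)\mid A]$. Its coordinates are $E[g_i(S)\mid A]$, so
$$E|e(A)|\le HGR(A,S)\Big(\sum_i\|g_i\|_2^2\Big)^{1/2}.$$
Consider the nonnegative measure
$$\frac{P_{X,A}+\big(L|e(a)|-\langle e(a),f(x)\rangle\big)\,P_X\otimes P_A}{1+L\,E|e(A)|}.$$
Its first marginal is $P_X$, because $Ee(A)=0$. It therefore defines a prediction $A'$.

The basis $f$ is centered and orthonormal, so $E[f(X)\mid A']=0$. Hence $A'$ is independent of $S$. Its risk exceeds that of $A$ by at most $(\sup\ell-\inf\ell)\,L\,E|e(A)|$, which proves exactness.

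**(b)** Let $Kg=E[g(S)\mid X_0]$ for centered $g\in L^2(P_S)$. If $L$ bounds the density, then $\|Kg\|_\infty\le L\|g\|_1$.

We first show that the $L^2$-closure of the range of $K$ contains a bounded function $m$ outside the range. Suppose not. The bounded functions in this closure form a Banach space under the supremum norm. The closed graph theorem, applied to the inverse of $K$ on that space, gives a constant $L'$ with $\|g\|_2\le L'\|Kg\|_\infty$ on $\mathcal N=(\ker K)^\perp$.

The orthogonal projection $\Pi$ onto $\mathcal N$ then satisfies $\|\Pi g\|_2\le2LL'\|g\|_1$ for all $g\in L^2(P_S)$. By duality, $\|g\|_\infty\le2LL'\|g\|_2$ on $\mathcal N$. As in [21], every orthonormal family $g_1,\dots,g_r$ in $\mathcal N$ has $\sum_ig_i^2\le(2LL')^2$ almost everywhere. Hence $r\le(2LL')^2$, which contradicts the assumption of infinite rank.

Normalize so that $\|m\|_\infty\le1$. Take $Y=U+m(X_0)$, with predictions in $[-2,2]$. An unbiased prediction $A$ satisfies $E[Kg\mid A]=0$ for all $g$, and hence $E[m\mid A]=0$. Its risk is $E(U-A)^2+Em^2$. Thus $R(0)=Em^2$.

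Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$. For bounded $h$ and small $t>0$, put $A=U+t\chi(U)h(X_0)$. Its risk is $R(0)-2tE[mh]+O(t^2)$. Its density given $X_0$ is $1-t\chi'(a)h(X_0)+O(t^2)$, uniformly on $[0,1]$. Therefore
$$HGR(A,S)\le t\,\|\chi'\|_2\|K^*h\|_2+O(t^2).$$
Exactness at $\lambda$ would give $2|E[mh]|\le\lambda\|\chi'\|_2\|K^*h\|_2$ for all bounded $h$. The Riesz representation theorem would then give $g$ with $E[mh]=\langle g,K^*h\rangle$ for all such $h$. This says that $m=Kg$, a contradiction. ∎

### A.7 Proof of Theorem 5

Let $J^*=\inf J_\lambda$, taken over all representations and predictors.

**Step 1: deterministic encoders suffice.** We use a purification argument in the spirit of [22]. Given any prediction, form $A$ and $I$ as in Step 2 of A.3. The law of $X$ given $(S,I)$ is atomless. After a Borel embedding of $X$ in $\mathbb R$, the conditional distribution function therefore yields a function of $X$ that is uniform and independent of $(S,I)$.

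Use this variable to sample from the law of $A$ given $(S,I)$. The result is a finite-valued function of $X$. It has the same joint law with $(S,I)$ as $A$, and the same risk up to $O(\eta)$. So $J^*$ is also the infimum over finite-valued deterministic predictions.

For a variable with finitely many values $z_j$ of positive probability, the HGR coefficient is the norm of the operator
$$e_j\mapsto\frac{P(Z=z_j\mid S)-P(Z=z_j)}{\sqrt{P(Z=z_j)}}.$$
This norm is continuous under convergence in probability of the index $j$. By (A2), the infimum of $J_\lambda$ over $\bigcup_n\mathcal H_n$ is therefore $J^*$.

**Step 2: estimation.** By (A1), Hoeffding's inequality and the Borel–Cantelli lemma, all empirical risks, variances and covariances are almost surely within $O(n^{-3/8})$ of their population values, uniformly over the classes.

Let $H_n$ be the population version of $\widehat H_n$. The regularized ratio is $O(n^{1/4})$-Lipschitz in these moments, so $\sup_h|\widehat H_n(h)-H_n(h)|\to0$. Since $H_n(h)\le HGR(h(X),S)$, Step 1 gives
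$$\limsup_n\big(E|Y-\widehat Y_n|^2+\lambda H_n(h_n)\big)\le J^*.\tag{11}$$

**Step 3: limits are minimizers.** Fix a sample path on which (11) holds. The laws of $(X,\widehat Y_n)$ are tight. Let the law of $(X,A)$ be a limit along a subsequence, and regard $A$ as a representation.

The first marginal is fixed. Hence $E[a(X)f(\widehat Y_n)]\to E[a(X)f(A)]$ for every bounded measurable $a$ and continuous $f$, by approximating $a$ in $L^1(P_X)$ with continuous functions. In particular, the risks converge to the risk of $A$.

By (A3), $\liminf H_n(h_n)$ is at least the correlation of $f(A)$ and $g(S)$, for every $f\in\mathcal F$ and $g\in\mathcal G$ with positive variances. By density, it is at least $HGR(A,S)$. Now (11) shows that $A$ minimizes $J_\lambda$.

In case (a), Theorem 2 shows that $A$ is unbiased and has risk $R(0)$. In case (b), the risk of $A$ is at most $J^*<R(0)$, so $A$ is not independent of $S$. Every subsequence has such a limit, which proves the assertions on risks and limit points.

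**Step 4: strong convergence.** Suppose that $m(X)=E[Y\mid X]$ has a density given $S$, and let $A$ be an optimal unbiased prediction. For almost every $s$, the conditional law of $(m(X),A)$ is an optimal coupling for quadratic cost. Otherwise a measurable choice of optimal couplings [23, Corollary 5.22] would lower the risk and preserve independence.

Brenier's theorem [23, Theorem 9.4] states that such a coupling is induced by a map when its first marginal has a density. Hence $A$ is a function of $X$. An equal mixture of two optimal unbiased kernels is again optimal and unbiased, and so is deterministic. The optimum $a^*(X)$ is therefore unique.

Every limit in Step 3 thus equals $a^*(X)$, and
$$E|\widehat Y_n-a^*(X)|^2=E|\widehat Y_n|^2-2E\langle\widehat Y_n,a^*(X)\rangle+E|a^*(X)|^2\longrightarrow0.\qquad∎$$
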